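# NEARLY TIGHT BOUNDS FOR BLOCKING INFLUENCE WITH EXTRA SEEDS UNDER MAJORITY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## RESUMO

Estudamos o bloqueio de influência no modelo competitivo simplificado de limiar linear, em redes com $n$ nós, quando o algoritmo pode usar $\alpha k$ sementes e é comparado à melhor solução com $k$ sementes. Para $\alpha\ge2$, uma regra simples obtém razão $\max\{1,2n/(\alpha k)\}$. Para $\alpha=n^a$ e $k=\lfloor n^\kappa\rfloor$, com $a\ge0$, $\kappa>0$ e $a+\kappa<1$, provamos que nenhum algoritmo polinomial melhora a razão $n/(\alpha k)$ por um fator $n^\varepsilon$, a menos que P = NP. Sob a Hipótese do Tempo Exponencial, a melhora possível é no máximo polilogarítmica.

Palavras-chave: Bloqueio de Influência. Limiar de Maioria. Inaproximabilidade.

## ABSTRACT

We study *influence blocking maximization* in the Simplified Competitive Linear Threshold model, on networks with $n$ nodes, when an algorithm may use $\alpha k$ positive seeds and is compared with the best solution using $k$. For $\alpha\ge2$, a simple rule achieves ratio $\max\{1,2n/(\alpha k)\}$, both for minimizing the negative spread and for maximizing the blocked influence. We prove that this is nearly optimal. Let $\alpha=n^a$ and $k=\lfloor n^\kappa\rfloor$, with $a\ge0$, $\kappa>0$ and $a+\kappa<1$. Unless P = NP, no polynomial-time algorithm improves the ratio $n/(\alpha k)$ by a factor $n^\varepsilon$. Under the Exponential Time Hypothesis, none improves it by more than a polylogarithmic factor. The bounds hold on acyclic graphs of in-degree at most three and on undirected graphs with two negative seeds. In-degree two allows a logarithmic budget increase to match the optimum, and the undirected case with one negative seed is solvable exactly.

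Keywords: Influence Blocking Maximization. Majority Thresholds. Inapproximability.

## 1 INTRODUCTION

False stories can travel through social networks faster than true ones (Vosoughi et al., 2018). One response is to persuade a few users to spread a correction. Choosing these users is the *Influence Blocking Maximization* (IBM) problem of He et al. (2012).

Boneti (2024), following Boneti et al. (2023), studies a deterministic version in which users follow the majority of their in-neighbors, the *Simplified Competitive Linear Threshold* (SCLT) model. The hardness theorem of that work states that the problem is NP-complete. This leaves open whether good approximations exist. It also leaves open whether a campaign can make up for a suboptimal choice of users by recruiting more of them.

### 1.1 CONTRIBUTIONS

Our main result, Theorem 2, answers both questions in the worst case. Suppose that the budget is $k=\lfloor n^\kappa\rfloor$ and the algorithm may use $n^ak$ seeds, where $a,\kappa>0$ and $a+\kappa<1$. Then the best polynomial-time approximation ratio is $n^{1-a-\kappa}$, up to a factor $n^\varepsilon$ if P ≠ NP, and up to a polylogarithmic factor under the Exponential Time Hypothesis (ETH). In particular, unless P = NP, no polynomial-time algorithm achieves ratio $n^b$ with $n^ak$ seeds on all instances when $a+b<1$.

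The lower bounds hold on sparse graphs, and we show that they fail when the limits on in-degree, undirected degree or number of negative seeds are tightened by one. They also apply to the anchored 3-core problem. Finally, we give an integer linear program without time variables, and show that no efficiently solvable relaxation has integrality gap $n^{1-\varepsilon}$ unless P = NP.

#### 1.1.1 Organization

Section 2 reviews earlier results and the ideas we borrow. Section 3 describes the model and reduces it to a single cascade. Section 4 defines the problem and proves the main theorem. Section 5 treats integer programming, Section 6 gives the algorithms, and Section 7 concludes.

## 2 RELATED WORKS

Kempe et al. (2003) formulated influence maximization for the linear threshold model, and He et al. (2012) introduced blocking with two cascades and random thresholds. For deterministic majority thresholds, Chen (2009) proved strong inapproximability of target set selection. Bazgan et al. (2014) proved $n^{1-\varepsilon}$ inapproximability of influence maximization with a fixed budget.

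The closest results concern stopping a single cascade. Kuhlman et al. (2015) proved inapproximability of blocking a contagion with threshold two, and Cordasco et al. (2023) studied the parameterized complexity of immunization. Bhawalkar et al. (2015) introduced the anchored core problem and proved that it is hard to approximate within $n^{1-\varepsilon}$ for the 3-core. Chitnis et al. (2013) studied its directed version. The hardness results that we know for these blocking problems either keep the budget fixed or rest on Set Cover, which tolerates only a logarithmic increase of the budget. Theorem 2 tolerates a polynomial increase and determines its effect on the ratio.

Our reduction passes through monotone circuits. The hardness of satisfying such circuits with few true inputs has been studied by Dinur and Safra (2004), Marx (2013) and Guruswami et al. (2026). Our auxiliary Lemma 3 combines the use of dispersers to create gaps, due to Umans (1999), with Marx's conjunction over a perfect family of hash functions.

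Hardness for circuits does not suffice for IBM, because a positive seed can be placed on any gate, including the output. We handle this by arranging copies of the circuit along the lines of a grid, so that protection spreads as in line percolation (Balister et al., 2018). For undirected graphs we use the one-way gadget of Chen (2009).

## 3 DIFFUSION MODELS

### 3.1 SIMPLIFIED COMPETITIVE LINEAR THRESHOLD MODEL

Let $G=(V,E)$ be a directed graph with $n$ vertices. An undirected edge stands for two opposite arcs. Vertex $v$ has in-degree $\delta_{\rm in}(v)$ and threshold $t_v=\lfloor\delta_{\rm in}(v)/2\rfloor$.

Initially a nonempty set $S^-$ is negative, a set $S\subseteq V\setminus S^-$ is positive, and all other vertices are inactive. In each step, an inactive vertex becomes negative if more than $t_v$ of its in-neighbors are negative. Otherwise it becomes positive if more than $t_v$ of them are positive. Active vertices keep their sign. We write $\mathrm{Neg}(S)$ for the final set of negative vertices, including $S^-$.

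### 3.2 REDUCTION TO A SINGLE CASCADE

Call $M\subseteq V$ *closed for $S$* if $S^-\subseteq M$ and every $v\notin M\cup S$ has at most $t_v$ in-neighbors in $M$.

**Lemma 1.** *(a) $\mathrm{Neg}(S)$ is closed for $S$ and is contained in every set closed for $S$.*

*(b) If $S\cap\mathrm{Neg}(S')=\emptyset$, then $\mathrm{Neg}(S')\subseteq\mathrm{Neg}(S)$. In particular, this inclusion holds when $S\subseteq S'$.*

*Proof.* Suppose that $v\notin S\cup S^-$ has more than $t_v$ in-neighbors in $\mathrm{Neg}(S)$. Since $\delta_{\rm in}(v)\le2t_v+1$, at most $t_v$ of its in-neighbors are ever positive. So $v$ never becomes positive, and it eventually becomes negative. Thus $\mathrm{Neg}(S)$ is closed. Induction on the activation time shows that each negative vertex belongs to every closed set.

For (b), use induction on the activation time under $S'$. Each vertex of $\mathrm{Neg}(S')\setminus S^-$ lies outside $S$ and has more than $t_v$ in-neighbors that became negative earlier. These belong to the closed set $\mathrm{Neg}(S)$, and hence so does the vertex. □

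Positive seeds therefore act exactly as immunized vertices. The reduction in Boneti (2024) compares the arrival times of the two cascades. By Lemma 1 these times have no effect under the stated activation rule, and we do not rely on that reduction.

## 4 PROBLEM DEFINITION

The *negative spread* of $S$ is $|\mathrm{Neg}(S)|$. Its *blocked influence* is
$$\sigma(S)=|\mathrm{Neg}(\emptyset)|-|\mathrm{Neg}(S)|.$$

> **Problem** (IBM in the SCLT model).
> **Input:** a graph $G$, a negative seed set $S^-$ and a positive integer $k$.
> **Output:** a set $S\subseteq V\setminus S^-$ with $|S|\le k$ that minimizes the negative spread or, equivalently, maximizes the blocked influence.

By Lemma 1(b), allowing fewer than $k$ seeds does not change the optimum. The two objectives have the same optimal solutions but different approximation ratios, so we treat both.

An *$(\alpha,\beta)$-approximation* returns at most $\alpha k$ seeds whose value is within a factor $\beta$ of the optimum for $k$ seeds, or better. Our lower bounds apply even if this guarantee is required only for large $n$. ETH (Impagliazzo and Paturi, 2001) implies that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$. Logarithms written $\log$ have base two.

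We consider four classes of instances:

- **A:** acyclic graphs with in-degree at most 3 and out-degree at most 2;
- **B:** acyclic graphs with in-degree at most 3 and one negative seed;
- **C:** undirected graphs with two negative seeds;
- **D:** undirected graphs with maximum degree at most 5.

**Theorem 2.** *Let $a\ge0$ and $\kappa>0$ be rational numbers with $a+\kappa<1$, and restrict IBM in the SCLT model to instances with $k=\lfloor n^\kappa\rfloor$.*

1. *Unless P = NP, there is no polynomial-time $(n^a,\ n^{1-a-\kappa-\varepsilon})$-approximation for any $\varepsilon>0$.*
2. *There is a constant $\gamma=\gamma(\kappa)$ such that, under ETH, there is no polynomial-time $(n^a,\ n^{1-a-\kappa}/\log^\gamma n)$-approximation.*

*Both statements hold for either objective on each of the classes A, B and C. For the blocked influence they also hold on class D.*

*Proof.* Let $\varphi$ be a 3-CNF formula with $m$ variables and no repeated clauses. We assume that $m$ is sufficiently large in terms of the fixed constants.

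Lemma 3 turns $\varphi$ into a monotone circuit. Lemma 4 turns circuits into SCLT instances. Lemma 5 combines many copies of the circuit so that seeds placed on gates have little effect.

We use the explicit extractors of Guruswami et al. (2009), with error $1/m$ and output length half the min-entropy, in the following form.

> There is an absolute constant $d_0$ such that, for all $m\ge2$ and $1\le\lambda\le m/2$, there is a polynomial-time computable map $\Gamma:\{0,1\}^m\times[D]\to[2^\lambda]$ with $D\le m^{d_0}$ and the following property. For every set $L$ of at least $2^{2\lambda}$ strings, the value of $\Gamma$ on a uniform element of $L\times[D]$ is within statistical distance $1/m$ of uniform.

Put $s=m^{d_0+1}$, and let $u=2^\lambda$ be the least power of two with $u\ge s^{2/\kappa}$. Then $u$ is polynomial in $m$, and
$$u/s\ge\sqrt u\ge2,\qquad s\le(u/s)^\kappa. \tag{4.1}$$
We identify an input of a circuit with the set of its true positions.

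**Lemma 3.** *In time polynomial in $m$, one can construct a circuit $C$ with $u$ inputs, binary AND and OR gates, and no constants, such that:*

- *if $\varphi$ is satisfiable, then $C$ accepts a set of at most $s$ inputs;*
- *if $\varphi$ is unsatisfiable, then $C$ rejects every set of fewer than $(1-1/m)u$ inputs.*

*Proof.* Write $\Gamma(w)=\{\Gamma(w,y):y\in[D]\}$. For $X\subseteq[u]$, let
$$\mathrm{List}(X)=\{w\in\{0,1\}^m:\Gamma(w)\subseteq X\}.$$
Call $X$ *small* if $|X|<(1-1/m)u$. A distribution supported on a small set has distance more than $1/m$ from uniform. Hence $|\mathrm{List}(X)|<u^2$ for every small $X$.

Let $w^{i\leftarrow b}$ be $w$ with its $i$th bit set to $b$. Define $L_0=\{0^m\}$ and, for $1\le i\le m$,
$$L_i=\{w^{i\leftarrow b}:w\in L_{i-1},\ b\in\{0,1\}\}\cap\mathrm{List}(X).$$
For small $X$, each $L_i$ has at most $u^2$ elements. The circuit will compute these sets and test whether $L_m$ contains a satisfying assignment.

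*Representing a set.* Choose a prime $p$ with $mu^4<p\le2mu^4$. For $y\in\mathbb F_p$, put $h_y(w)=\sum_jw_jy^{j-1}\in\mathbb F_p$. Two distinct strings collide for fewer than $m$ values of $y$. So, for every set of at most $u^2$ strings, some $h_y$ is injective on it.

The *code* of $w$ has $2m$ bits, and its bit $(j,b)$ is 1 exactly when $w_j=b$. The *table* $T$ of a set $L$ has a row $T[y,z]$ for each $(y,z)\in\mathbb F_p^2$. This row is the bitwise OR of the codes of all $w\in L$ with $h_y(w)=z$, and is zero if there are none.

*Searching a set.* Let $\psi(w,X)$ be computed by a polynomial-size circuit in which negations are applied only to functions of $w$. Push the negations down to the bits of $w$, and replace each literal by the corresponding bit of a row. Then take the conjunction with the OR of all bits of that row. The resulting monotone circuit $\widehat\psi$ equals $\psi(w,X)$ on the code of $w$ and equals 0 on the zero row.

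If $T$ is the table of $L$ and $|L|\le u^2$, then
$$\bigwedge_{y\in\mathbb F_p}\ \bigvee_{z\in\mathbb F_p}\widehat\psi(T[y,z],X)=1
\iff \psi(w,X)=1\text{ for some }w\in L. \tag{4.2}$$
Indeed, if such a $w$ exists, then for every $y$ the row $T[y,h_y(w)]$ dominates its code, and monotonicity applies. If none exists, choose $y$ with $h_y$ injective on $L$. Each row $T[y,z]$ is then zero or the code of an element of $L$, so the disjunction for this $y$ is 0.

*The circuit.* The table of $L_0$ is constant. Bit $(j,b)$ of row $(y,z)$ in the table of $L_i$ is obtained from the table of $L_{i-1}$ by (4.2), with
$$\psi(w,X)=\bigvee_{w'\in\{w^{i\leftarrow0},\,w^{i\leftarrow1}\}}
\Big(h_y(w')=z\ \wedge\ w'_j=b\ \wedge\bigwedge_{x\in[u]}\big(x\notin\Gamma(w')\vee x\in X\big)\Big).$$
The output applies (4.2) to the table of $L_m$ with $\psi=\varphi$. The whole circuit has polynomial size. By induction, all tables are correct whenever $X$ is small.

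Replace the constant 0 by the AND of all inputs, and the constant 1 by their OR. This changes nothing when $X$ is small and nonempty. When $X$ is empty, every gate now has value 0. Thus no small set is accepted if $\varphi$ is unsatisfiable.

If $w$ satisfies $\varphi$, take
$$X=\bigcup_{i=1}^m\Gamma(w_1\cdots w_i0^{m-i}).$$
This set is nonempty and has at most $mD\le s$ elements, so it is small. Each $L_i$ contains $w_1\cdots w_i0^{m-i}$, and therefore $C$ accepts $X$. □

A *network* $H$ is an acyclic directed graph whose vertices are sources, copy gates with one incoming arc, and AND or OR gates with two incoming arcs. Its *evaluation under $S\subseteq V(H)$* gives value 1 to the vertices of $S$ and value 0 to the other sources. The remaining gates are computed normally.

**Lemma 4.** *Given a network $H$ and one of the classes A–D, one can construct in polynomial time a pair $(G,S^-)$ in that class with the following properties. The set $V\setminus S^-$ is partitioned into cells, one for each vertex $v$ of $H$. The cell of $v$ contains $v$ and has at most $1+9\delta_{\rm out}(v)$ vertices, where $\delta_{\rm out}$ is the out-degree in $H$. Moreover:*

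*(a) For $S\subseteq V(H)$, the set $V\setminus\mathrm{Neg}(S)$ is the union of the cells of the vertices with value 1.*

*(b) For every $S\subseteq V\setminus S^-$, there is $S'\subseteq V(H)$ with $|S'|\le|S|$ and $\sigma(S')\ge\sigma(S)$.*

*(c) We have $|S^-|\le2|V\setminus S^-|$. In class A, $|S^-|$ is the number of sources and AND gates of $H$.*

*Proof.* For each vertex $v$ with $d$ outgoing arcs, insert a chain $v\to v_1\to\cdots\to v_d$ of copy gates. Let the $i$th outgoing arc leave from $v_i$, and put the chain in the cell of $v$. The new network $H'$ has no parallel arcs, out-degree at most 2 and total degree at most 3. Its sources have degree at most 1.

Set $\theta(v)=0$ for sources, $\theta(v)=1$ for copy and AND gates, and $\theta(v)=2$ for OR gates. A vertex outside $S$ has value 0 exactly when at least $\theta(v)$ of its in-neighbors have value 0. We add negative seeds so that each vertex $v$ needs exactly $\theta(v)$ further negative in-neighbors to exceed its threshold.

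*Directed graphs.* Give each source and each AND gate one negative seed as an additional in-neighbor. Sources and copy gates now have in-degree 1, OR gates have in-degree 2, and AND gates have in-degree 3. In each case the requirement is $\theta(v)$. Using distinct seeds gives class A, and using one common seed gives class B.

*Undirected graphs.* Replace each arc $(v,w)$ of $H'$ by four new vertices $e_1,\dots,e_4$ and the edges
$$ve_1,\quad e_1e_2,\quad e_1e_3,\quad e_2e_4,\quad e_3e_4,\quad e_4w.$$
Put the new vertices in the cell containing $v$. Set $\theta(e_1)=\theta(e_2)=\theta(e_3)=1$ and $\theta(e_4)=2$. Every vertex now has degree $d\le3$. Join it to negative seeds as follows.

| $\theta$ | Degree $d$ | Seeds added | Final degree | Threshold |
|---|---|---|---|---|
| 0 | 0 or 1 | $d+1$ | $2d+1$ | $d$ |
| 1 | 1, 2 or 3 | $d-1$ | $2d-1$ | $d-1$ |
| 2 | 2 or 3 | 0 | $d$ | 1 |

Again the requirement is $\theta$, and no vertex uses more than two seeds. Using two common seeds gives class C, and using distinct seeds gives class D. The bound on the cells and part (c) follow from the construction.

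For (a), let $M$ consist of $S^-$ and the cells of the vertices with value 0. Induction in topological order gives $M\subseteq\mathrm{Neg}(S)$. By Lemma 1, it remains to show that $M$ is closed for $S$.

A vertex $v\notin S$ of $H'$ with value 1 has fewer than $\theta(v)$ in-neighbors with value 0. This settles the directed case. In the undirected case, its only neighbors in $M\setminus S^-$ are the vertices $e_4$ on the arcs from those in-neighbors. Finally, consider a gadget whose tail has value 1. The vertices $e_1,e_2,e_3$ have no neighbor in $M\setminus S^-$, and $e_4$ has at most one. Hence $M$ is closed.

For (b), let $S'$ consist of the vertices of $H$ whose cells meet $S$. Part (a) gives $S\cap\mathrm{Neg}(S')=\emptyset$, and Lemma 1(b) applies. □

Under $S=\emptyset$ all values are 0, so $\mathrm{Neg}(\emptyset)=V$ in these instances. Thus $\sigma(S)=n-|\mathrm{Neg}(S)|$.

**Lemma 5.** *There is a constant $c=c(\kappa)$ with the following property. Given $\varphi$, one of the classes A–D, and integers $N\le2^m$ and $\rho$ with $2\le\rho\le N^{1-\kappa}/m^c$, one can construct in time $N^{O(1)}$ a pair $(G,S^-)$ in that class, with $N\le n=O(N)$, such that:*

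*(a) If $\varphi$ is satisfiable, some set $S$ with $|S|\le N^\kappa$ has $\sigma(S)\ge N$. In classes A–C, it also has $|\mathrm{Neg}(S)|\le m^c\rho N^\kappa$.*

*(b) If $\varphi$ is unsatisfiable, every set $S$ has $\sigma(S)=O(N^{1-\kappa}/\rho)\cdot|S|$.*

*The implied constants in these estimates are absolute.*

*Proof.* Let $Z\ge u$ be the number of inputs and gates of the circuit $C$ from Lemma 3. Choose $c$ so that $m^c\ge mZ^5$.

*Parameters.* Let $r$ be the least integer with $(u/s)^r\ge\rho$. Then $1\le r\le m$ and $(u/s)^r\le u\rho\le N$. By (4.1), $s^r\le N^\kappa$. Put
$$q=\lfloor N^\kappa/s^r\rfloor,\qquad W=qu^r,\qquad \ell=\lceil N/W\rceil .$$
Since $N^\kappa/2\le qs^r\le N^\kappa$, we have $\rho N^\kappa/2\le W\le u\rho N^\kappa\le N/(mZ^4)$. Consequently,
$$mZ^4\le\ell\le4N^{1-\kappa}/\rho,\qquad N\le W\ell\le2N. \tag{4.3}$$

*The network.* Consider the grid $[q]\times[u]^r$, which has $W$ points $x=(x_0,x_1,\dots,x_r)$. For $1\le j\le r$, a *$j$-line* is a set of $u$ points that differ only in coordinate $j$. The network $H$ has a *terminal* $(j,x)$ for each level $0\le j\le r$ and each point $x$.

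- The terminals of level 0 are the sources.
- For $j\ge1$, the terminal $(j,x)$ is the output gate of its own copy of $C$. The $i$th input of this copy is the terminal $(j-1,x')$, where $x'$ is $x$ with coordinate $j$ changed to $i$.
- A path of $\ell$ copy gates leaves each terminal of level $r$.

The *core* consists of all vertices outside these paths. *Block* $(j,x)$ consists of the terminal $(j,x)$, the other gates of its copy of $C$ if $j\ge1$, and its path if $j=r$. The blocks partition $H$.

Apply Lemma 4. A block has at most $Z$ core vertices, each of out-degree $O(Z^2)$, so their cells contain $O(Z^3)$ vertices in total. All core cells together contain $O(mZ^3W)$ vertices. Each of the $W\ell$ path vertices has a cell of size between 1 and 10. By (4.3) and Lemma 4(c), $N\le n=O(N)$.

*Satisfiable formulas.* Let $C$ accept $X$, with $|X|\le s$. Let $S$ be the set of sources indexed by $[q]\times X^r$. Then $|S|\le qs^r\le N^\kappa$. By induction on $j$ and monotonicity of $C$, the terminal $(j,x)$ has value 1 whenever
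$$x\in[q]\times[u]^j\times X^{r-j}.$$
In particular, all terminals of level $r$ and all path vertices have value 1. Hence $\sigma(S)\ge W\ell\ge N$.

Only core cells and negative seeds can be negative. In classes A–C, the number of negative seeds is at most the number of core vertices. Therefore
$$|\mathrm{Neg}(S)|=O(mZ^3W)=O(mZ^4\rho N^\kappa),$$
which is at most $m^c\rho N^\kappa$ for large $m$.

*Unsatisfiable formulas.* By Lemma 4(b), we may assume $S\subseteq V(H)$. Let $b_j$ be the number of blocks of level $j$ that meet $S$, so that $\sum_jb_j\le|S|$. Let $A_j$ be the set of points $x$ such that block $(j,x)$ meets $S$ or terminal $(j,x)$ has value 1. Then $|A_0|=b_0$.

Suppose that $j\ge1$, that $x\in A_j$, and that block $(j,x)$ avoids $S$. Its copy of $C$ is evaluated normally and accepts. By Lemma 3, the $j$-line through $x$ contains at least $(1-1/m)u$ points of $A_{j-1}$. The $j$-lines are disjoint and have $u$ points each, so
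$$|A_j|\le b_j+\frac{|A_{j-1}|}{1-1/m}.$$
Since $r\le m$, it follows that for every $j$,
$$|A_j|\le(1-1/m)^{-m}|S|\le4|S|. \tag{4.4}$$

The path at $x$ can contain a vertex of value 1 only if $x\in A_r$. So path cells contribute at most $40\ell|S|$ to $\sigma(S)$.

Because $C$ has no constants, a core vertex of block $(j,x)$ can have value 1 only if $x\in A_j$, or $j\ge1$ and the $j$-line through $x$ meets $A_{j-1}$. By (4.4), there are $O(mu|S|)$ such blocks. Their core cells contribute $O(mZ^4|S|)$. By (4.3), the total is $O(\ell|S|)=O(N^{1-\kappa}/\rho)\cdot|S|$. □

We now complete the proof of Theorem 2. Suppose that $N\le2^m$ and $N^{1-a-\kappa}\ge m^{c+2}$. Give the instances of Lemma 5 the budget $k=\lfloor n^\kappa\rfloor$, so that the set in part (a) is feasible. We claim that an $(n^a,\beta)$-approximation decides $\varphi$ whenever
$$\beta\le n^{1-a-\kappa}/m^{c+2}. \tag{4.5}$$
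Its output $S$ has size at most $n^{a+\kappa}=O(N^{a+\kappa})$.

*Negative spread.* Take $\rho=\lceil mN^a\rceil$. If $\varphi$ is satisfiable, the optimum is at most $2m^{c+1}n^{a+\kappa}$, so $|\mathrm{Neg}(S)|\le2n/m<n/2$. If $\varphi$ is unsatisfiable, then $\sigma(S)=O(N/m)$, so $|\mathrm{Neg}(S)|>n/2$.

*Blocked influence.* Take $\rho=\lfloor N^{1-\kappa}/m^c\rfloor$. If $\varphi$ is satisfiable, then $\sigma(S)\ge N/\beta=\Omega(m^{c+2}n^{a+\kappa})$. If $\varphi$ is unsatisfiable, then $\sigma(S)=O(m^cn^{a+\kappa})$. Comparing $\sigma(S)$ with $m^{c+1}n^{a+\kappa}$ decides $\varphi$.

For statement 1, take $N=m^R$, with an integer constant $R\ge(c+2)/\min\{\varepsilon,1-a-\kappa\}$. Then $\beta=n^{1-a-\kappa-\varepsilon}$ satisfies (4.5), and 3-SAT is solved in polynomial time.

For statement 2, take $N=2^{\lceil\sqrt m\rceil}$ and $\gamma=2c+4$. Then $\log^\gamma n\ge m^{c+2}$, so (4.5) holds again. This solves 3-SAT in time $2^{O(\sqrt m)}$, contradicting ETH. □

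Taking $\kappa=\varepsilon=(1-a-b)/2$ excludes $(n^a,n^b)$-approximations for all rational $a,b\ge0$ with $a+b<1$, unless P = NP.

The construction also applies to the problem of Bhawalkar et al. (2015). Given a set $S$ of *anchors* in an undirected graph, the *anchored 3-core* is the largest vertex set in which every vertex outside $S$ has at least three neighbors.

**Corollary 6.** *For the same $a$ and $\kappa$, statements 1 and 2 of Theorem 2 hold for maximizing the size of the anchored 3-core with $k=\lfloor n^\kappa\rfloor$ anchors.*

*Proof.* Take a class D instance from Lemma 5. By Lemma 1(a), $V\setminus\mathrm{Neg}(S)$ is the largest set $U\subseteq V\setminus S^-$ in which every $v\in U\setminus S$ has at least $g_v=\lceil\delta_{\rm in}(v)/2\rceil\le3$ neighbors.

Delete $S^-$, add a clique on four vertices, and join each remaining original vertex $v$ to $3-g_v$ vertices of the clique. Anchors in the clique have no effect. For any other anchor set $S$, the anchored 3-core has size $\sigma(S)+4$. The new graph has between $N$ and $O(N)$ vertices, so the argument for the blocked influence applies. □

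## 5 INTEGER LINEAR PROGRAMMING FORMULATION

The formulation of Boneti (2024) simulates both cascades with time variables. As printed, its Constraints (5.4) and (5.11) force the time variable to decrease strictly along every arc, so it is infeasible on graphs with a directed cycle. Lemma 1 removes the need for time. The resulting program is analogous to the basic formulation for anchored cores (see Kroger et al., 2022).

**Variables**

The binary variable $x_v$ marks $v$ as negative, and the binary variable $z_v$ selects $v$ as a positive seed.

**Objective Function**
$$\min\ \sum_{v\in V}x_v \tag{5.1}$$

**Constraints**
$$\sum_{(w,v)\in E}x_w\le t_v+(\delta_{\rm in}(v)-t_v)(x_v+z_v)\qquad\forall v\notin S^- \tag{5.2}$$
$$x_v=1,\quad z_v=0\qquad\forall v\in S^- \tag{5.3}$$
$$\sum_{v\in V}z_v\le k \tag{5.4}$$

**Theorem 7.** *The optimum of (5.1)–(5.4) is the minimum negative spread. Unless P = NP, for every $\varepsilon>0$, no lower bound on this optimum that is computable in polynomial time is always within a factor $n^{1-\varepsilon}$ of it.*

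*Proof.* Fix $z$, and let $S$ be the set it selects. Constraint (5.2) is vacuous when $x_v+z_v\ge1$. Otherwise it says that $v$ has at most $t_v$ marked in-neighbors. So the feasible vectors $x$ describe exactly the sets closed for $S$, and the smallest of these is $\mathrm{Neg}(S)$.

For the second claim, we may assume that $\varepsilon<1$ is rational. Use the instances for the negative spread in the proof of Theorem 2, with $a=0$, $\kappa=\varepsilon/2$ and $N=m^R$. The optimum is at most $2m^{c+1}n^{\varepsilon/2}$ if $\varphi$ is satisfiable, and exceeds $n/2$ otherwise. For a large constant $R$, the quotient of these bounds exceeds $n^{1-\varepsilon}$, so such a lower bound would decide $\varphi$. □

Thus, unless P = NP, the integrality gaps close to 1 reported by Boneti (2024) on random instances cannot hold in the worst case for any correct formulation that is constructible in polynomial time.

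## 6 ALGORITHMS

### 6.1 THE MATCHING UPPER BOUND

**Theorem 8.** *For every $\alpha\ge2$, there is a polynomial-time $(\alpha,\max\{1,2n/(\alpha k)\})$-approximation for both objectives.*

*Proof.* Let $F$ be the set of vertices $v\notin S^-$ with more than $t_v$ in-neighbors in $S^-$. If $|F|\le\alpha k$, return $F$. Then $\mathrm{Neg}(F)=S^-$, which is the best possible outcome.

Otherwise, return any $\lfloor\alpha k\rfloor$ vertices of $F$. They all belong to $\mathrm{Neg}(\emptyset)$, so the blocked influence is at least $\alpha k/2$, while the optimum is at most $n$. Also, every solution with $k$ seeds leaves at least $|F|-k\ge\alpha k/2$ vertices negative, while ours leaves at most $n$. □

For $a>0$ and large $n$, this gives ratio $O(n^{1-a-\kappa})$ in the setting of Theorem 2.

### 6.2 SMALLER DEGREES AND A SINGLE NEGATIVE SEED

The next theorem shows that in-degree 3 in classes A and B, two seeds in class C, and degree 5 in class D are needed. Its first and third parts adapt arguments for anchored cores by Chitnis et al. (2013) and Bhawalkar et al. (2015), respectively.

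**Theorem 9.** *For both objectives:*

1. *graphs with in-degree at most 2 admit a polynomial-time $(\lceil\ln n\rceil,1)$-approximation;*
2. *undirected instances with one negative seed are solvable in polynomial time;*
3. *undirected instances with maximum degree at most 4 are solvable in polynomial time.*

*Proof.* Let $B=\mathrm{Neg}(\emptyset)\setminus S^-$. By Lemma 1(b), only vertices of $B$ can be blocked, and seeds outside $B$ are useless. Activation times below refer to the process without positive seeds.

(1) A vertex of $B$ needs all its in-neighbors to be negative. Hence every vertex reachable in $G[B]$ from $S\cap B$ is blocked. Conversely, a blocked vertex outside $S$ has a blocked in-neighbor with an earlier activation time, and following such in-neighbors leads to $S$.

So $\sigma$ is a coverage function. Each greedy step covers at least a $1/k$ fraction of the remaining difference from the optimum. The optimum is less than $n$, so after $k\lceil\ln n\rceil$ steps the difference is less than 1. By integrality, the greedy solution is at least as good as the optimum.

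(2) A vertex of degree at least 2 needs two negative neighbors. Therefore $B$ consists exactly of the degree-one neighbors of the seed. Choosing $\min\{k,|B|\}$ of them is optimal.

(3) A vertex $v\in B$ has at most $\delta_{\rm in}(v)-t_v-1\le1$ neighbors that do not become negative strictly before it. An earliest vertex on a cycle of $G[B]$ would have two. Hence $G[B]$ is a forest.

By Lemma 1, it suffices to label each vertex of $B$ as *negative*, *seed* or *neither*, using at most $k$ seeds and as few negative labels as possible. The only constraint is that a vertex $v$ labeled *neither* has at most $t_v$ neighbors that are labeled negative or belong to $S^-$.

Root each tree. For each vertex, record the minimum cost in its subtree for every choice of its label, its parent's label and the number of seeds in the subtree. These tables are computed from the leaves upward, and the trees are combined by splitting the budget. This takes polynomial time. □

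## 7 CONCLUSION

We replaced NP-completeness of IBM in the SCLT model by a nearly tight trade-off between budget and solution quality. Let $k=\lfloor n^\kappa\rfloor$ and $\alpha=n^a$, with $a,\kappa>0$ and $a+\kappa<1$. Seeding vertices that are about to turn negative achieves ratio $O(n/(\alpha k))$. This is optimal up to a factor $n^\varepsilon$ if P ≠ NP, and up to a polylogarithmic factor under ETH.

Our polylogarithmic bound needs a budget that is a fixed power of $n$, and we do not know whether it extends to smaller budgets. The trade-off on planar graphs, and on random models of social networks, is another natural question.

## REFERENCES

Balister, P., Bollobás, B., Lee, J., and Narayanan, B. (2018). Line percolation. *Random Structures & Algorithms*, 52(4):597–616.

Bazgan, C., Chopin, M., Nichterlein, A., and Sikora, F. (2014). Parameterized approximability of maximizing the spread of influence in networks. *Journal of Discrete Algorithms*, 27:54–65.

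Bhawalkar, K., Kleinberg, J., Lewi, K., Roughgarden, T., and Sharma, A. (2015). Preventing unraveling in social networks: The anchored k-core problem. *SIAM Journal on Discrete Mathematics*, 29(3):1452–1475.

Boneti, G. C. (2024). *Maximizing Influence Blocking with Competing Cascades Using Integer Linear Programming*. Bachelor's thesis, Universidade Federal do Paraná.

Boneti, G. C., Vignatti, A., and de Melo, R. S. (2023). Maximizing influence blocking with competing cascades using integer linear programming. In *55º Simpósio Brasileiro de Pesquisa Operacional*.

Chen, N. (2009). On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics*, 23(3):1400–1415.

Chitnis, R., Fomin, F. V., and Golovach, P. A. (2013). Parameterized complexity of the anchored k-core problem for directed graphs. arXiv:1304.5870.

Cordasco, G., Gargano, L., and Rescigno, A. A. (2023). Immunization in the threshold model: A parameterized complexity study. *Algorithmica*, 85.

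Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254.

Guruswami, V., Lin, B., Ren, X., and Zheng, X. (2026). On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852.

Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), Article 20.

He, X., Song, G., Chen, W., and Jiang, Q. (2012). Influence blocking maximization in social networks under the competitive linear threshold model. In *Proc. SIAM Int. Conf. on Data Mining*, pages 463–474.

Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *Proc. 9th ACM SIGKDD*, pages 137–146.

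Kroger, S., Validi, H., and Hicks, I. V. (2022). Maximizing resilience in large-scale social networks. Preprint, Optimization Online.

Kuhlman, C. J., Kumar, V. S. A., Marathe, M. V., Ravi, S. S., and Rosenkrantz, D. J. (2015). Inhibiting diffusion of complex contagions in social networks: Theoretical and experimental results. *Data Mining and Knowledge Discovery*, 29(2):423–465.

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1):144–151.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. 40th IEEE FOCS*, pages 465–474.

Vosoughi, S., Roy, D., and Aral, S. (2018). The spread of true and false news online. *Science*, 359(6380):1146–1151.
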